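# Sample Complexity of Task-Agnostic RLHF Objectives under General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward modelling, pessimism and direct preference optimisation all turn comparisons into an *objective*, a score for each policy, which is then maximised over the available policies. We determine how many Bradley–Terry comparisons any such method needs. For every symmetric convex reward class whose $L^2$ and uniform entropies have order $\mathcal H(\varepsilon)\asymp\varepsilon^{-p}$, with $0<p<2$, the answer at a fixed reward range is

$$\tilde\Theta\big(\mathcal H(\varepsilon)/\varepsilon^2\big),$$

*even if the objective only has to work on policy sets with two essentially different members*. A learner that is told the policy set solves each such problem with $O(1/\varepsilon^2)$ comparisons. Using an objective therefore costs a factor equal to the metric entropy of the reward class. The lower bound assumes nothing about the form of the objective. For Sobolev classes it is tight up to constants, and it survives active labelling and hindsight tuning over exponentially many objectives. For a $d$-dimensional linear class the gap is $d^2$ against $d$. Under saturation, our bounds also match in the exponential curvature factor $\kappa^{-1}$, up to powers of the reward range. The proof transports the prior to the posterior along directions that no reward in the class values. This produces a bad policy that scores as well as the good one.

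## 1 Introduction

Most methods for reinforcement learning from human feedback (RLHF; Christiano et al., 2017) have the same shape. The data define a score for each policy, and the score is maximised over the policies on offer. The score may be the value under a fitted reward model, that value minus a KL penalty, a pessimistic lower bound, or the negative DPO loss (Rafailov et al., 2023). Once hyperparameters are fixed, the score of a policy does not depend on which other policies are on offer. We call the score an *objective* and the set on offer a *task*. *How many comparisons does a reliable objective need?*

Known guarantees scale with the dimension or covering number of the model class (Zhu et al., 2023; Zhan et al., 2024; Huang et al., 2025). The manuscript from which we start (Anonymous, n.d.) proposes the general minimax rate $C^2\mathcal H(\varepsilon/C)/(\kappa\varepsilon^2)$, with $C$ a coverage coefficient. It conjectures that $L^2$ entropy cannot be replaced by a finer measure. Its lower bound rests on the assertion that small regret forces small $L^2$ reward error. That assertion is false, and so is the bound in the generality stated (Remark 4). Indeed, for bandits with convex reward classes, the cost of a fixed task is governed by the number of competing decisions (Di et al., 2026). This suggests that a choice between two options should be cheap, even when the reward class is large.

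We show that such a choice is cheap for a learner that knows the task, and that every objective nevertheless pays the full price of $L^2$ reward estimation.

**Contributions.**

1. **Matching bounds for arbitrary objectives** (Theorem 5). Call a task *binary* if one of two known policies is always nearly optimal. Objectives need $\tilde\Theta(\mathcal H(\varepsilon)/\varepsilon^2)$ comparisons for binary tasks, and that many suffice for all tasks. Task-aware learners need $\Theta(1/\varepsilon^2)$ for binary tasks.

2. **Tuning and active labelling do not remove the gap** (Theorem 6). Under a standard condition on Kolmogorov widths, the lower bound holds without logarithms. It allows adaptively chosen labels, and an oracle that picks the best of $\exp(c\mathcal H(\varepsilon))$ objectives after seeing the task and the true reward.

3. **Corollaries** (Section 6). To match on every task what task-aware learners achieve with $n$ comparisons, an objective needs $\tilde\Theta(n^{1+p/2})$. We also treat Sobolev and linear classes, and show that a polynomial gap remains for ordinary trust regions.

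**Scope.** The model is realisable, and every policy we use has density ratio at most 2 against the behaviour policy. The gap is thus unrelated to misspecification or poor coverage. The results are worst-case and information-theoretic, and we do not address computation.

## 2 Problem Setup

**Preference data.** A comparison $z=(x,a_0,a_1)$ consists of a prompt and two responses, drawn from a known law $\mu$. For a reward $r$, put $\Delta_r(z)=r(x,a_1)-r(x,a_0)$. The label satisfies $\mathbb P(y=1\mid z)=\sigma(\Delta_{r^\star}(z))$, where $\sigma$ is the logistic function and $r^\star$ belongs to a known class $\mathcal R$. The data are $N$ independent pairs $(z_i,y_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, $\|\cdot\|_\infty$ for the norm of $L^\infty(\mu)$, and $|\cdot|$ for the Euclidean norm.

**Policy regret.** For $\|w\|_\infty\le1$, the policy $\pi_w$ draws two responses from $\mu(\cdot\mid x)$ and returns $a_1$ with probability $(1+w(z))/2$. The choice $w=0$ gives the behaviour marginal $\pi_{\rm ref}$, and always $\pi_w\le2\pi_{\rm ref}$. Expected rewards satisfy

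$$J_r(\pi_w)=J_r(\pi_{\rm ref})+\tfrac12\langle w,\Delta_r\rangle. \tag{1}$$

All policies below have this form. When there are two actions and both are shown in each comparison, this is no restriction.

A *task* is a nonempty set $\Pi$ of policies. The regret of $\pi\in\Pi$ is $\sup_{\pi'\in\Pi}J_{r^\star}(\pi')-J_{r^\star}(\pi)$. A task is *$\alpha$-binary* if it contains two policies such that, for every $r^\star\in\mathcal R$, one of the two has regret at most $\alpha$.

**Objectives.** An *objective* is a possibly randomised rule that maps the data to a real function $V$ on policies. It may depend on $\mathcal R,\mu,N$ and the target accuracy, but not on the task. No linearity, concavity or continuity is assumed.

We say that $V$ *solves $\Pi$ to accuracy $\varepsilon$* if each policy in $\Pi$ with regret above $\varepsilon$ scores strictly below some policy in $\Pi$ with regret at most $\varepsilon$. When $V$ attains its maximum on $\Pi$, this says that every maximiser has regret at most $\varepsilon$. Our proofs use only the order induced by $V$, so they also cover tie-breaking by a second objective.

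We assume that $V$ is jointly Borel in the data, the random seed and the parameter of any continuous finite-dimensional family of policies. Probability spaces are completed.

We compare three sample sizes. In each, success must have probability at least $3/4$ for every fixed task and every fixed $r^\star\in\mathcal R$. In particular, the task is not chosen after seeing the data.

- $N_{\rm obj}(\varepsilon)$ is the least $N$ for which one objective solves every task to accuracy $\varepsilon$.
- $N^{\rm bin}_{\rm obj}(\varepsilon)$ is the same quantity with only $(\varepsilon/2)$-binary tasks required.
- $N^{\rm bin}_{\rm task}(\varepsilon)$ is the least $N$ for which every $(\varepsilon/2)$-binary task has its own learner with regret at most $\varepsilon$.

**Complexity measure.** Let $K=\{\Delta_r/(2B):r\in\mathcal R\}$, where $B$ is the reward bound below. Let $\mathcal H(\delta)$ and $\mathcal H_\infty(\delta)$ be the logarithms of its $\delta$-covering numbers in $L^2(\mu)$ and $L^\infty(\mu)$, with centres in $K$.

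**Regularity.**

**Assumption 1 (Convexity and boundedness).** $\mathcal R$ is convex, $\mathcal R=-\mathcal R$, and $|r|\le B$ for all $r\in\mathcal R$, where $B\ge1$.

**Assumption 2 (Polynomial entropy).** For some $p\in(0,2)$ and $b\ge1$, we have $\mathcal H_\infty(\delta)\le b\delta^{-p}$ for all $\delta>0$, and $\mathcal H(\delta)\ge\delta^{-p}/b$ for $\delta\le1/b$.

The next assumption is not needed for Theorem 5.

**Assumption 3 (Widths).** For each $j\ge1$, some subspace of dimension at most $j$ is within $L^2$ distance $bj^{-1/p}$ of every element of $K$.

From now on, constants $c,C,\varepsilon_0$ and those in $\lesssim,\asymp$ depend only on $(p,b)$ unless stated otherwise.

### 2.1 On Curvature and Saturation

Put $\kappa=\sigma'(2B)$. Fix any $r_\dagger\in\mathcal R$, write $\Delta_\dagger=\Delta_{r_\dagger}$, and put $\kappa_\dagger=\|\sigma'(\Delta_\dagger)\|_\infty$. The upper bounds involve $\kappa$, and the lower bounds hold with $\kappa_\dagger$ for every choice of $r_\dagger$.

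One may always take $r_\dagger=0$ and $\kappa_\dagger=1/4$. Under the saturation condition of Anonymous (n.d.), some $r_\dagger$ has $|\Delta_\dagger|\ge2B-1$, and then $\kappa_\dagger\le e\kappa$. We use two elementary facts throughout:

$$\sigma'(u)\le e^{|u-v|}\sigma'(v),\qquad {\rm KL}\big({\rm Ber}\,\sigma(u)\,\|\,{\rm Ber}\,\sigma(v)\big)\le\tfrac12(u-v)^2\max_{[u,v]}\sigma'. \tag{2}$$

**Remark 4 (Small regret does not force estimation).** Take one prompt, two actions shown in random order, and $r(a)=(2a-1)t$ with $|t|\le B$. This class meets all the assumptions of Theorem 6 of Anonymous (n.d.), whose lower bound grows at least as $\kappa^{-1}\varepsilon^{-2}$. Yet regret above $\varepsilon$ is possible only if the better action wins with probability at least $\sigma(\varepsilon)$. Majority vote therefore succeeds with $O(\varepsilon^{-2})$ comparisons, uniformly in $B$. We use no theorem from that manuscript.

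## 3 Main Results

### 3.1 Matching Sample Complexity

**Theorem 5 (The price of an objective).** *Under Assumptions 1 and 2, let $\varepsilon\le\varepsilon_0$ satisfy $B\varepsilon^{1-p/2}\log(1/\varepsilon)\le1$. Then*

$$\frac{c}{B^2\log^2(1/\varepsilon)}\cdot\frac{\mathcal H(\varepsilon)}{\kappa_\dagger\varepsilon^2}\;\le\;N^{\rm bin}_{\rm obj}(\varepsilon)\;\le\;N_{\rm obj}(\varepsilon)\;\le\;CB^{1+p}\cdot\frac{\mathcal H(\varepsilon)}{\kappa\varepsilon^2}. \tag{3}$$

*The upper bound is attained by $V=J_{\hat r}$ for a reward model $\hat r\in\mathcal R$. In contrast,*

$$\frac{c}{\kappa_\dagger\varepsilon^2}\;\le\;N^{\rm bin}_{\rm task}(\varepsilon)\;\le\;\frac{C}{\kappa\varepsilon^2}+\frac{CB^{1+p}}{\kappa^{2+p/2}\varepsilon^{1+p/2}}. \tag{4}$$

Since $p<2$, the last term is of lower order as $\varepsilon\to0$. For fixed $B$, the ratio of (3) to (4) is thus $\tilde\Theta(\mathcal H(\varepsilon))$. Under saturation, the two sides of (3) differ only by powers of $\log(1/\varepsilon)$ and of $B\asymp\log(1/\kappa)$.

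### 3.2 Tuning and Active Labelling

An *active* rule sees an unlimited independent sample from $\mu$ and requests $N$ labels adaptively. It may request fresh labels for a comparison it has already used. It does not see the task.

**Theorem 6.** *Under Assumptions 1–3, let $B\varepsilon^{p/2}\le c$. Suppose an active rule outputs $M$ objectives, where*

$$N\le\frac{c\,\mathcal H(\varepsilon)}{B^2\kappa_\dagger\varepsilon^2},\qquad \log M\le\frac{c\,\mathcal H(\varepsilon)}{B^2}.$$

*Then there are $r^\star\in\mathcal R$ and an $(\varepsilon/2)$-binary task such that, with probability at least $0.48$, none of the $M$ objectives solves the task to accuracy $\varepsilon$.*

## 4 Upper Bound

**Estimator.** We use a tournament in the style of Birgé (1983), with tests weighted by inverse curvature.

**Lemma 7 ($L^2$ rate).** *Under Assumptions 1 and 2, for $\delta\le1$, there is an estimator $\hat r\in\mathcal R$ that uses $CB^{1+p}\kappa^{-1}\delta^{-2-p}$ comparisons and satisfies $\|\Delta_{\hat r}-\Delta_{r^\star}\|\le\delta$ with probability at least $0.95$.*

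**From reward error to policy regret.** By (1), $J_{\hat r}-J_{r^\star}$ varies by at most $\|\Delta_{\hat r}-\Delta_{r^\star}\|$ across policies. With $\delta=\varepsilon$, the objective $J_{\hat r}$ correctly orders any two policies whose values differ by more than $\varepsilon$. This proves the upper bound in (3).

A task-aware learner needs only one value difference, which a one-step correction estimates (van der Vaart, 1998).

**Lemma 8 (One value difference).** *Under Assumptions 1 and 2, for $\varepsilon\le1$ and two fixed policies, the sample size on the right of (4) suffices to estimate their value difference within $\varepsilon/2$ with probability at least $0.9$.*

Apply this to the two distinguished policies of a binary task, and return the one estimated to be better. Its regret is at most $\varepsilon/2+\varepsilon/2$. This proves the upper bound in (4). Both lemmas are proved in Appendix A.2.

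## 5 Lower Bound

We place a smooth image of Gaussian space inside the reward class. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and let $\Theta,\Theta',\Theta''$ be independent with law $\gamma$. Define the seminorm $h(v)=\sup_{f\in K}\langle v,f\rangle$.

**Definition 9 (Flat family).** Let $E\subset L^\infty(\mu)$ be a finite-dimensional space orthogonal to $\Delta_\dagger$. An *$(\varepsilon,\eta,\ell)$-flat family* is an odd, continuously differentiable map $g:\mathbb R^k\to K\cap E$ such that:

1. $|g(\theta)(z)|\le\eta$ and $|\nabla_\theta g(\theta)(z)|\le\eta$ for all $\theta$ and all $z$ outside a fixed null set;
2. $\|g(\theta)-g(\theta')\|\le\ell|\theta-\theta'|$ for all $\theta,\theta'$, and $\ell\le\varepsilon/40$;
3. $\mathbb E\|g(\Theta)\|^2\ge6\varepsilon\eta$.

With $G_E$ a standard Gaussian vector in $E$, put

$$W=\mathbb E\,h(G_E),\qquad D=\sup\{h(v):v\in E,\ \|v\|\le1\}.$$

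**Lemma 10 (Entropy gives a flat family).** *Under Assumptions 1 and 2, for every $\varepsilon\le\varepsilon_0$ there is a flat family with*

$$\eta\asymp\varepsilon,\qquad \ell\asymp\varepsilon^{1+p/2},\qquad W\lesssim\varepsilon^{1-p/2}\log(1/\varepsilon).$$

*Under Assumption 3 it can be chosen with $D\lesssim\varepsilon$ as well.*

*Proof sketch.* Restrict $K$ to uniformly small functions orthogonal to its longest directions. A constant fraction of the entropy survives. Project a Gaussian vector onto this section and smooth the projection. See Appendix A.3. □

**The hard tasks.** The next three lemmas need only Assumption 1 and a flat family. By convexity there are rewards $r_\theta\in\mathcal R$ with

$$\Delta_{r_\theta}=\big(1-\tfrac1{2B}\big)\Delta_\dagger+g(\theta).$$

These functions are within 2 of $\Delta_\dagger$. By (2), $\sigma'\le e^2\kappa_\dagger$ on them and on the segments between them.

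Write $\pi^\theta=\pi_{g(\theta)/\eta}$ and define the pseudometric

$${\rm dist}(\theta,\theta')=\sup_{r\in\mathcal R}|J_r(\pi^\theta)-J_r(\pi^{\theta'})|=\frac B\eta\,h\big(g(\theta)-g(\theta')\big). \tag{5}$$

For $0<\alpha\le\varepsilon$, the task

$$\Pi_\alpha(\theta,\theta')=\{\pi^\theta\}\cup\{\pi^\vartheta:{\rm dist}(\vartheta,\theta')\le\alpha\}$$

is $\alpha$-binary, with distinguished policies $\pi^\theta$ and $\pi^{\theta'}$. We call the second set the *cloud*. The true reward will be $r_\Theta$, and the task will be $\Pi_\alpha(\Theta,\Theta')$.

**Lemma 11 (Gap).** *With probability at least $0.98$, $J_{r_\Theta}(\pi^\Theta)-J_{r_\Theta}(\pi^{\Theta'})>2\varepsilon$.*

On this event every policy in the cloud has regret above $\varepsilon$. To solve the task, an objective must rank $\pi^\Theta$ strictly above the whole cloud.

**Lemma 12 (Transport).** *Suppose that*

$$35\,B\ell W\Big(N\kappa_\dagger\ell^2+\eta^2\sqrt{N\kappa_\dagger}\Big)^{1/2}\le\alpha\eta. \tag{6}$$

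*For any objective trained on $N$ comparisons from $r_\Theta$, with probability at least $0.3$ some policy in the cloud scores at least as high as $\pi^\Theta$.*

*Proof sketch.* Given the data, a fresh posterior draw scores at least as high as $\Theta$ with probability at least $1/2$. Under (6), the posterior and the prior are close in transport distance for (5). The cloud around the prior draw $\Theta'$ therefore usually contains such a posterior draw. See Appendix A.5. □

**Lemma 13 (Isoperimetry).** *Let $R\ge7$, $\log M\le R^2/32$ and $N\le R^2/(256\kappa_\dagger\eta^2)$. Let an active rule with labels from $r_\Theta$ output $V_1,\dots,V_M$. Then*

$$\mathbb P\big(\exists j:\ V_j(\pi^\Theta)>V_j(\pi^\vartheta)\ \text{ whenever }|\vartheta-\Theta'|\le R\big)\le\tfrac12 .$$

**Proof of the lower bounds in Theorem 5.** Take the family of Lemma 10 and $\alpha=\varepsilon/2$. Put $L=\log(1/\varepsilon)$ and $u=\ell\sqrt{N\kappa_\dagger}$. The ratio of the left side of (6) to the right side is at most

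$$CBL\big(u^2+u\,\varepsilon^{1-p/2}\big)^{1/2}.$$

Since $\varepsilon^{1-p/2}\le1/(BL)$, this is at most 1 when $u\le c/(BL)$. That holds for all $N\le c\,\varepsilon^{-2-p}/(\kappa_\dagger B^2L^2)$.

For such $N$, Lemmas 11 and 12 show that any objective fails with probability at least $0.28$, averaged over $(\Theta,\Theta')$. Some fixed pair $(\theta,\theta')$ therefore gives failure probability above $1/4$. This proves (3).

For (4), choose $\theta$ with $\|g(\theta)\|^2\ge6\varepsilon\eta$, and take the task $\{\pi^\theta,\pi^{-\theta}\}$. The rewards $r_\theta$ and $r_{-\theta}$ prefer opposite policies, each by at least $6\varepsilon$. By (2), their data laws have KL divergence at most $2e^2N\kappa_\dagger\eta^2$. Success forces total variation at least $1/2$, so Pinsker's inequality gives $N\gtrsim1/(\kappa_\dagger\varepsilon^2)$. □

**Proof of Theorem 6.** By (5), the cloud with $\alpha=\varepsilon/2$ contains every $\pi^\vartheta$ with $|\vartheta-\Theta'|\le R$, provided

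$$R\le\frac{\varepsilon\eta}{2BD\ell}. \tag{7}$$

Lemma 10 permits $R\asymp\varepsilon^{-p/2}/B$, and the hypotheses of Lemma 13 then hold. By Lemmas 11 and 13, all $M$ objectives fail with probability at least $0.48$ on average. Fix $(\theta,\theta')$ as before. □

## 6 Corollaries

In this section $B$ is fixed, and constants may depend on it. The first two examples have actions $\{0,1\}$, shown in uniformly random order. Proofs are in Appendix A.7.

**Corollary 14 (Sobolev reward class).** *Let prompts be uniform on $[0,1]^d$, let $s>d/2$, and let $\mathcal R$ consist of $r(x,a)=B(2a-1)f(x)$ with $\|f\|_{W^{s,2}}\le1$ and $\|f\|_\infty\le1$. As $\varepsilon\to0$,*

$$N^{\rm bin}_{\rm obj}(\varepsilon)\asymp N_{\rm obj}(\varepsilon)\asymp\varepsilon^{-2-d/s},\qquad N^{\rm bin}_{\rm task}(\varepsilon)\asymp\varepsilon^{-2}.$$

**Corollary 15 (Linear reward class).** *Let prompts be uniform on $\{1,\dots,d\}$, and let $r(x,a)=(2a-1)v_x$ with $|v|\le1$. At $\varepsilon=1/(36\sqrt d)$, as $d\to\infty$,*

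$$N^{\rm bin}_{\rm obj}(\varepsilon)\asymp N_{\rm obj}(\varepsilon)\asymp d^2,\qquad N^{\rm bin}_{\rm task}(\varepsilon)=O(d).$$

Next fix a constant $A\ge4$. Call an objective *$n$-competitive* if the following holds for all $\Pi$ and $\varepsilon>0$. Whenever some learner for $\Pi$ attains regret $\varepsilon$ with $n$ comparisons, the objective solves $\Pi$ to accuracy $A\varepsilon$. Both guarantees are to hold with probability at least $3/4$ for every $r^\star$.

**Corollary 16 (Exchange rate).** *Under Assumptions 1 and 2, for large $n$, the least sample size of an $n$-competitive objective lies between $c\,n^{1+p/2}/\log^2n$ and $Cn^{1+p/2}$. Here $c$ may depend on $A$.*

In particular, no objective is minimax optimal for all tasks up to constant factors.

The clouds of Section 5 are defined through $\mathcal R$. A gap remains for tasks defined without it. A *trust-region task of radius $\rho$* consists of one policy together with a ball $\{\pi_w:\|w\|_\infty\le1,\ \|w-w'\|\le\rho\}$ around another policy $\pi_{w'}$.

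**Corollary 17 (Trust regions).** *Under Assumptions 1–3, let $\varepsilon$ be small and $\rho=\varepsilon^{p/(2+p)}$. Each trust-region task of radius $\rho$ can be learned to regret $\varepsilon$ with $O(\varepsilon^{-2})$ comparisons. An objective that solves each of them to accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-2-p^2/(2+p)})$.*

## 7 Related Work

**RLHF theory.** Zhu et al. (2023), Zhan et al. (2024) and Huang et al. (2025) analyse particular objectives under coverage conditions. Shi et al. (2025) compare reward modelling with DPO. Both are objectives in our sense, so our lower bound applies to both. Di et al. (2026) characterise, up to doubly logarithmic factors, the sample complexity of a fixed offline bandit with a convex reward class. Their learner knows the decision set, and our results quantify the value of that knowledge. The entropy parameterisation, and the idea of centring a lower bound at a saturating reward, come from Anonymous (n.d.).

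**Over-optimisation.** Gao et al. (2023) and Aouad et al. (2026) give scaling laws for optimising a proxy reward. Skalse et al. (2022) show that exact unhackability is very restrictive. Fluri et al. (2024) show that a reward model with small error can have large regret. Dann et al. (2026) separate maximum likelihood from policy-aware simulator learning. We know of no earlier sample-size separation between task-aware learners and *all* data-dependent rankings of policies.

**Plug-in estimation.** The closest statistical precedent is due to Bickel and Ritov (2003). They show that a rate-optimal nonparametric estimator cannot also be an efficient plug-in estimator for all bounded linear functionals. That result concerns estimators of the unknown function. Our objectives need not come from any estimator and are judged only by their maximisers. We also determine the sample size at which the obstruction disappears.

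**Statistical learning tools.** Lemma 13 adapts the blowing-up argument (Marton, 1986), and resembles the use of Gaussian isoperimetry for adversarial examples by Fawzi et al. (2018). The likelihood score plays a role in Lemma 12 similar to its role in score attacks (Cai et al., 2023). Lemma 10 uses the relation between convex projection and Gaussian width (Chatterjee, 2014), and a known estimate from Pisier (1989, Chapter 9).

## 8 Discussion and Open Problems

**Avoiding the lower bound.** The learner behind (4) first discards policies that are redundant for the task, and only then compares the rest. An objective cannot do this, because redundancy depends on what else is available. Optimisers whose implicit bias depends on the policy class also fall outside our lower bound. Whether practical ones attain (4) is open.

**Other reward classes.** Theorem 5 does not cover $p\ge2$, nonconvex classes such as low-rank rewards, or classes whose $L^2$ and uniform entropies have different orders.

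**Remaining factors.** We do not know whether the logarithm in (3) is needed without Assumption 3. We have not determined the exact power of $B$, or the correct curvature factor when $\kappa_\dagger\gg\kappa$ for every $r_\dagger$.

## Broader Impact Statement

An objective may order any fixed pair of clearly different policies correctly and still fail when optimised over near-copies of them. Pairwise accuracy alone should therefore not be read as evidence that an objective is safe to optimise. Our results concern a stylised model and do not say how often this happens in deployed systems.

## References

Anonymous. Sample complexity of RLHF reward learning under general reward classes. Manuscript under review, n.d.

A. Aouad, A. El Gadarri, and V. F. Farias. Revisiting scaling laws for reward optimization. arXiv:2609.38526, 2026.

P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31(4):1033–1053, 2003.

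L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.

M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3), 1967.

S. G. Bobkov, F. Götze, and C. Houdré. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7(3), 2001.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6), 2014.

P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

C. Dann, Y. Mansour, and M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.

Q. Di, Q. Zhao, K. Ji, and Q. Gu. Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2026.

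A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

L. Fluri et al. The perils of optimizing learned reward functions: Low training error does not guarantee low regret. arXiv:2406.15753, 2024.

L. Gao, J. Schulman, and J. Hilton. Scaling laws for reward model overoptimization. *ICML*, 2023.

A. Huang et al. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. *ICLR*, 2025.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

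R. Shi et al. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. arXiv:2505.19770, 2025.

J. Skalse, N. Howe, D. Krasheninnikov, and D. Krueger. Defining and characterizing reward hacking. *NeurIPS*, 2022.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

B. Zhu, M. I. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

## A Full Proofs

### A.1 Gaussian Facts

Here $G$ is a standard Gaussian vector in a finite-dimensional Euclidean space, and constants are absolute.

**(G1) Poincaré inequality.** An $a$-Lipschitz function of $G$ has variance at most $a^2$.

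**(G2) Comparison.** If $X,Y$ are centred Gaussian vectors with ${\rm Cov}X\preceq{\rm Cov}Y$, then $\mathbb Eh(X)\le\mathbb Eh(Y)$ for every seminorm $h$. This follows from Jensen's inequality.

**(G3) Sudakov and Dudley** (Vershynin, 2018). If $T$ contains $m$ points at mutual distance at least $\delta$, then $\mathbb E\sup_{f\in T}\langle G,f\rangle\ge c\delta\sqrt{\log m}$. The same expectation is at most $C\int_0^{{\rm diam}\,T}\sqrt{\log\mathcal N(T,u)}\,du$, where $\mathcal N$ is the covering number.

**(G4) Covariance identity** (Bobkov et al., 2001). For Lipschitz $\varphi,q$, and with $\Theta_u=u\Theta+\sqrt{1-u^2}\,\Theta''$,

$${\rm Cov}_\gamma(\varphi,q)=\int_0^1\mathbb E\big[\nabla\varphi(\Theta_u)\cdot\nabla q(\Theta)\big]\,du.$$

**(G5) Concentration** (Maurey, 1991). Sets $U,U'$ at Euclidean distance at least $R$ satisfy $\gamma(U)\gamma(U')\le e^{-R^2/4}$.

**(G6) The $MM^*$ estimate** (Figiel, Tomczak-Jaegermann and Pisier; see Pisier, 1989, Chapters 2–3). For a symmetric convex body $T$ in dimension $n$, with gauge $\|\cdot\|_T$, there is a positive definite operator $\Lambda$ such that

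$$\mathbb E\|\Lambda G\|_T\le1,\qquad \mathbb E\sup_{f\in T}\langle\Lambda^{-1}G,f\rangle\le Cn\log(2n).$$

### A.2 Proofs of Lemmas 7 and 8

Write $f^\star=\Delta_{r^\star}$.

**Lemma 7.** It suffices to obtain error $2\delta$. Put $\beta=\delta/16$, and take a $\beta$-net of $2BK$ in $L^\infty$, of log-cardinality at most $b(2B/\beta)^p$.

For net points $f,f'$, put $u=f-f'$ and $q=(\sigma(f)-\sigma(f'))/u$, with $q=\sigma'(f)$ where $u=0$. Then $q\ge\kappa$ and $|u|\le4B$. Say that $f$ *beats* $f'$ if

$$\sum_{i=1}^N\frac{u(z_i)}{q(z_i)}\Big(y_i-\frac{\sigma(f(z_i))+\sigma(f'(z_i))}2\Big)>0 .$$

The statistic is antisymmetric in $(f,f')$.

Fix a net point $f$ with $\|f-f^\star\|_\infty\le\beta$, and let $\|u\|>\delta$. By (2),

$$q\ge\sigma'(f)\frac{1-e^{-|u|}}{|u|}\ge\frac{\sigma'(f)}{1+|u|},\qquad \sigma'(f^\star)\le2\sigma'(f),\qquad|\sigma(f^\star)-\sigma(f)|\le2\beta\sigma'(f).$$

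Given $z$, the mean of a summand therefore differs from $u^2/2$ by at most $2\beta|u|(1+|u|)$. Its overall mean is at least

$$\tfrac12\|u\|^2-2\beta(\|u\|+\|u\|^2)\ge\tfrac14\|u\|^2.$$

Its conditional variance is $u^2\sigma'(f^\star)/q^2\le10Bu^2/\kappa$, and its conditional mean has absolute value at most $3B|u|$. Since $B\le1/\kappa$, its second moment is at most $19B\|u\|^2/\kappa$. It is bounded by $4B/\kappa$.

By Bernstein's inequality, $f$ fails to beat $f'$ with probability at most $\exp(-cN\kappa\delta^2/B)$. At the stated sample size, a union bound shows that, with probability at least $0.95$, $f$ beats every net point farther than $\delta$ from it.

Give each net point an index: its largest distance to a point that beats it, or zero if there is none. Let $\hat f$ minimise the index. On the event above, $f$ has index at most $\delta$, and each point farther than $\delta$ from $f$ has index above $\delta$. Hence $\|\hat f-f^\star\|\le\delta+\beta\le2\delta$. Choose $\hat r\in\mathcal R$ with $\Delta_{\hat r}=\hat f$. □

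**Lemma 8.** By (1), the target is $\langle u,f^\star\rangle$ for a known $u$ with $\|u\|_\infty\le1$. Use Lemma 7 to obtain $\hat f\in2BK$ with $\|\hat f-f^\star\|^2\le\kappa\varepsilon/4$. This costs the last term of (4). On $n$ fresh comparisons, compute

$$\langle u,\hat f\rangle+\frac1n\sum_{i=1}^n u(z_i)\frac{y_i-\sigma(\hat f(z_i))}{\sigma'(\hat f(z_i))}.$$

Taylor's theorem gives $|\sigma(f^\star)-\sigma(\hat f)-\sigma'(\hat f)(f^\star-\hat f)|\le(f^\star-\hat f)^2$. The bias is therefore at most $\varepsilon/4$. Also

$$\mathbb E[(y-\sigma(\hat f))^2\mid z]\le\sigma'(\hat f)+|\sigma(f^\star)-\sigma(\hat f)|.$$

So a summand has second moment at most $\kappa^{-1}(1+\|f^\star-\hat f\|+\|f^\star-\hat f\|^2/\kappa)\le3/\kappa$. With $n=\lceil C/(\kappa\varepsilon^2)\rceil$, Chebyshev's inequality bounds the fluctuation by $\varepsilon/4$ with probability at least $0.95$. □

### A.3 Proof of Lemma 10

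We first prove the form of Pisier's estimate that we need. For a subspace $E\subset L^2(\mu)$, let $W(E)$ be the supremum of $\mathbb Eh(G_{E'})$ over finite-dimensional $E'\subset E$. It is subadditive over orthogonal sums.

**Lemma 18.** *Under Assumptions 1 and 2, for each $j\ge1$ there is a subspace $F$ with $\dim F\le j$ and $W(F^\perp)\lesssim j^{1/2-1/p}\log(2j)$.*

*Proof.* We claim that any $E$ of dimension at most $2j$ has a subspace $F$ of dimension at most $j$ with

$$W(E\cap F^\perp)\lesssim j^{1/2-1/p}\log(2j). \tag{8}$$

Let $T$ be the closure of the orthogonal projection of $K$ onto $E$. Directions orthogonal to $T$ contribute nothing, so we may assume that $T$ spans $E$ and that $\dim E>j$. Take $\Lambda$ from (G6). Let $F$ be spanned by its top $j$ eigenvectors, and let $\lambda$ be its $j$th largest eigenvalue.

With probability at least $1/2$, $\Lambda G\in2T$. Put $t=(b/j)^{1/p}$. The set $2T$ is covered by at most $e^j$ balls of radius $2t$. The projection of $\Lambda G$ onto $F$ has density at most $(2\pi\lambda^2)^{-j/2}$, and the unit ball of $F$ has volume at most $(2\pi e/j)^{j/2}$. Therefore

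$$\frac12\le e^j\Big(\frac{2t\sqrt e}{\lambda\sqrt j}\Big)^j,$$

which gives $\lambda\le18t/\sqrt j$. By (G2) and (G6),

$$W(E\cap F^\perp)\le\lambda\,\mathbb Eh(\Lambda^{-1}G)\lesssim\lambda j\log(2j).$$

This proves (8).

Now let $E$ be the span of a finite $t'$-net of $K$. The projection of $K$ onto $E^\perp$ has radius at most $t'$, so (G3) gives $W(E^\perp)\lesssim(t')^{1-p/2}$. Choose $t'$ so that $W(E^\perp)\le j^{1/2-1/p}$. Choose $I$ with $\dim E\le2^Ij$, and apply (8) successively at dimensions $2^{I-1}j,\dots,j$. The discarded subspaces contribute at most

$$C\sum_{i\ge0}(2^ij)^{1/2-1/p}\log(2^{i+1}j)\lesssim j^{1/2-1/p}\log(2j),$$

because $p<2$. □

**A section with large entropy.** Let $\delta$ be small. Put $\eta=A_0\delta$ and $j=\lfloor c_1\delta^{-p}\rfloor\ge1$, where the constants $A_0\ge1$ and $c_1$ are chosen below. Let $F$ be spanned by the subspace of Lemma 18, by $\Delta_\dagger$, and by the subspace of Assumption 3 if that assumption holds. Then $\dim F\le3j$. Define

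$$K_\eta=\{f\in K:\|f\|_\infty\le\eta\},\qquad K'=K_\eta\cap F^\perp.$$

Let $\mathcal P$ be a maximal $\delta$-separated subset of $K'$ in $L^2$. It is finite, and we bound its size from below.

By convexity and symmetry, $K$ is covered by at most $\exp(b\eta^{-p})$ translates of $2K_\eta$. Let $P_F$ be the orthogonal projection onto $F$. By volume comparison, $P_FK_\eta$ is covered by at most $(3A_0)^{3j}$ sets $P_Fv_i+A_0^{-1}P_FK_\eta$, with $v_i\in K_\eta$. Thus, for each $f\in K_\eta$, there are $i$ and $f'\in K_\eta$ with

$$f-v_i-f'/A_0\in3K_\eta\cap F^\perp=3K'.$$

Since $\|f'/A_0\|\le\delta$, the function $f$ is within $4\delta$ of $v_i+3\mathcal P$. Combining the two covers gives a cover of $K$ of radius $8\delta$. Moving its centres into $K$ at most doubles the radius, so

$$\mathcal H(16\delta)\le b\eta^{-p}+3j\log(3A_0)+\log|\mathcal P|.$$

Choose $A_0$ large and then $c_1$ small, so that each of the first two terms is at most $(16\delta)^{-p}/(4b)$. Assumption 2 then gives $\log|\mathcal P|\gtrsim\delta^{-p}$.

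**The map.** Let $Q={\rm conv}(\mathcal P\cup-\mathcal P)\subset K'$, and let $E$ be its span. Identify $E$ with $\mathbb R^k$ through an orthonormal basis. Since $Q$ is a polytope, all its elements are bounded by $\eta$ outside one null set. By (G3),

$$\mathbb E\sup_{f\in Q}\langle\Theta,f\rangle\ge\omega:=c_2\delta^{1-p/2}.$$

Put $\ell=\eta^2/\omega$, let $P_Q$ be the nearest-point map onto $Q$, and define

$$g(\theta)=\mathbb E\,P_Q\big(\ell(\theta+\Theta'')/\sqrt2\big).$$

This map is smooth, odd and $\ell$-Lipschitz, and it takes values in $Q$. For a bounded function $\psi$, the gradient of $\theta\mapsto\mathbb E\psi(\theta+\Theta'')$ is $\mathbb E[\psi(\theta+\Theta'')\Theta'']$, whose norm is at most $\sup|\psi|$. This gives condition 1 of Definition 9.

**Its size.** The point $P_Q(\ell\theta)$ maximises $\ell\langle\theta,f\rangle-\|f\|^2/2$ over $Q$. Hence

$$\mathbb E\langle\Theta,P_Q(\ell\Theta)\rangle\ge\omega-\eta^2/(2\ell)=\omega/2.$$

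The vector $\Theta_*=(\Theta+\Theta'')/\sqrt2$ is standard Gaussian, and $\mathbb E[\Theta\mid\Theta_*]=\Theta_*/\sqrt2$. It follows that $\mathbb E\langle\Theta,g(\Theta)\rangle\ge\omega/(2\sqrt2)\ge\omega/3$.

For $t\le1$, let $Y_t=\sup\{\langle\Theta,f\rangle:f\in Q,\ \|f\|\le t\}$. By (G1) and (G3), $(\mathbb EY_t^2)^{1/2}\lesssim t^{1-p/2}$. Choose $t=c_3\delta$ so that $(\mathbb EY_t^2)^{1/2}\le\omega/6$.

Rescaling shows that $\langle\Theta,f\rangle\le(1+\|f\|/t)Y_t$ for every $f\in Q$. By Cauchy–Schwarz,

$$\frac\omega3\le\frac\omega6\Big(1+\frac{(\mathbb E\|g(\Theta)\|^2)^{1/2}}t\Big),$$

so $\mathbb E\|g(\Theta)\|^2\ge t^2$.

**Conclusion.** Choose $\delta=6A_0\varepsilon/c_3^2$, so that $t^2=6\varepsilon\eta$. Then $\eta\asymp\varepsilon$ and $\ell\asymp\varepsilon^{1+p/2}$, so $\ell\le\varepsilon/40$ for small $\varepsilon$. Since $E\subset F^\perp$, we have $E\perp\Delta_\dagger$, and Lemma 18 gives the bound on $W$. Under Assumption 3, $D\le bj^{-1/p}\lesssim\varepsilon$. □

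### A.4 Proof of Lemma 11

By (1) and $E\perp\Delta_\dagger$, the gap equals

$$\frac{\|g(\Theta)\|^2-\langle g(\Theta'),g(\Theta)\rangle}{2\eta}.$$

Put $t=\sqrt{6\varepsilon\eta}$. Conditions 1 and 3 give $t\le\eta$, so $\varepsilon\le t/6$ and $\ell\le t/240$. By (G1), $\|g(\Theta)\|$ has variance at most $\ell^2$, and hence mean at least $t-\ell$. By Chebyshev's inequality it is at least $t-11\ell\ge0.9t$ with probability at least $0.99$.

Given $\Theta$, the inner product has mean zero because $g$ is odd, and variance at most $\ell^2\eta^2$ by (G1). It is therefore at most $10\ell\eta\le\varepsilon\eta/4$ with probability at least $0.99$. On both events, the gap is at least $(4.86-0.25)\varepsilon/2>2\varepsilon$. □

### A.5 Proof of Lemma 12

Fix the random seed of the objective, and let $S$ denote the data. The posterior $\nu$ of $\Theta$ given $S$ has a positive, bounded, Lipschitz density $q$ with respect to $\gamma$. Its score is

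$$\nabla\log q(\theta)=\sum_{i=1}^N v_i(\theta),\qquad v_i(\theta)=\big(y_i-\sigma(\Delta_{r_\theta}(z_i))\big)\nabla_\theta g(\theta)(z_i).$$

**Posterior against prior.** For a nonempty Borel set $U\subset\mathbb R^k$, put

$$\varphi_U(\vartheta)=\big(1-{\rm dist}(\vartheta,U)/\alpha\big)_+.$$

This function is Lipschitz. Let $g'(\vartheta):\mathbb R^k\to E$ be the derivative of $g$. By (5), wherever $\varphi_U$ is differentiable,

$$|\nabla\varphi_U(\vartheta)\cdot v|\le\frac B{\alpha\eta}\,h\big(g'(\vartheta)v\big)\qquad\text{for all }v\in\mathbb R^k.$$

Apply (G4) with $\nabla q=q\,\nabla\log q$. The factor $q$ changes the law of $\Theta$ to the posterior, giving

$$\int\varphi_U\,d\nu-\int\varphi_U\,d\gamma\;\le\;\tau(S):=\frac B{\alpha\eta}\int_0^1\mathbb E\Big[h\Big(g'(\Theta_u)\sum_iv_i(\Theta)\Big)\,\Big|\,S\Big]du. \tag{9}$$

Here $\Theta''$ is independent of $(\Theta,S)$. The bound $\tau(S)$ does not depend on $U$.

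**Exchangeability.** Given $S$, the function $V$ is fixed. Put $U_\theta=\{\vartheta:V(\pi^\vartheta)\ge V(\pi^\theta)\}$. Since $\Theta'$ is independent of $(\Theta,S)$, inequality (9) gives

$$\mathbb P\big({\rm dist}(\Theta',U_\Theta)<\alpha\mid\Theta,S\big)\ge\int\varphi_{U_\Theta}\,d\gamma\ge\nu(U_\Theta)-\tau(S).$$

Of two independent draws from $\nu$, the second scores at least as high as the first with probability at least $1/2$. Thus $\mathbb E[\nu(U_\Theta)\mid S]\ge1/2$. The event in the lemma therefore has probability at least $1/2-\mathbb E\tau(S)$.

**The cost of transport.** To bound $\mathbb E\tau(S)$, fix $u$ and condition on $(\Theta,\Theta'')$ instead of on $S$. The operator $T=g'(\Theta_u)$ is then fixed, with norm at most $\ell$. The vectors $v_i=v_i(\Theta)$ are independent and centred.

Let $\zeta_i$ be independent standard normal variables, and let $\Gamma=\sum_iv_iv_i^\top$. Symmetrisation, the comparison of random signs with Gaussians, and (G2) give

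$$\mathbb Eh\Big(T\sum_iv_i\Big)\le\sqrt{2\pi}\;\mathbb Eh\Big(T\sum_i\zeta_iv_i\Big)\le\sqrt{2\pi}\,\ell W\,\mathbb E\|\Gamma\|_{\rm op}^{1/2}.$$

For the last step, note that given the $v_i$, the Gaussian vector lies in $E$ and has covariance at most $\ell^2\|\Gamma\|_{\rm op}I_E$.

Each label has conditional variance at most $e^2\kappa_\dagger$, and each residual has absolute value at most 1. Definition 9 therefore gives

$$\mathbb Ev_iv_i^\top\preceq e^2\kappa_\dagger\,g'(\Theta)^*g'(\Theta)\preceq e^2\kappa_\dagger\ell^2I,\qquad\mathbb E|v_i|^4\le e^2\kappa_\dagger\eta^4.$$

Bounding $\Gamma-\mathbb E\Gamma$ in Hilbert–Schmidt norm, we obtain

$$\mathbb E\|\Gamma\|_{\rm op}\le\|\mathbb E\Gamma\|_{\rm op}+\big(N\,\mathbb E|v_1|^4\big)^{1/2}\le e^2\Big(N\kappa_\dagger\ell^2+\eta^2\sqrt{N\kappa_\dagger}\Big).$$

Since $e\sqrt{2\pi}<7$, Jensen's inequality and (6) give $\mathbb E\tau(S)\le1/5$. □

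### A.6 Proof of Lemma 13

Let $\mathbb P$ be the joint law of $\Theta,\Theta'$ and everything the rule observes, including its seed. Let $\mathbb Q$ be the corresponding law when all labels come from $r_0$, the reward at $\theta=0$. Under $\mathbb Q$, the objectives are independent of $(\Theta,\Theta')$. The chain rule and (2) give

$${\rm KL}(\mathbb P\|\mathbb Q)\le\tfrac12e^2N\kappa_\dagger\eta^2\le R^2/64,$$

however the labels are requested.

Fix a function $V$ and define $U_\theta$ as in Appendix A.5. Put $\beta=e^{-R^2/8}$ and $Z=\{\theta:\gamma(U_\theta)\le\beta\}$. The set $\{(\theta,\vartheta)\in Z^2:\vartheta\in U_\theta\}$ has measure at least $\gamma(Z)^2/2$ by symmetry, and at most $\beta\gamma(Z)$ by definition. Hence $\gamma(Z)\le2\beta$.

For $\theta\notin Z$, (G5) shows that the ball of radius $R$ around $\Theta'$ misses $U_\theta$ with probability at most $e^{-R^2/4}/\beta=\beta$.

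Let $\mathcal E$ be the event in the lemma. A union bound gives

$$\mathbb Q(\mathcal E)\le3Me^{-R^2/8}\le e^{-R^2/16}.$$

By data processing and $R\ge7$,

$$\mathbb P(\mathcal E)\le\frac{{\rm KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{R^2/64+R^2/64}{R^2/16}=\frac12.\qquad\square$$

### A.7 Proofs of Corollaries 14–17

**Corollary 14.** By Sobolev embedding, the admissible $f$ form a set between two fixed multiples of the Sobolev unit ball. That ball has $L^2$ and uniform entropies of order $\delta^{-d/s}$ and $L^2$ widths $O(j^{-s/d})$ (Birman & Solomjak, 1967). So Assumptions 1–3 hold with $p=d/s$. Apply Theorem 5, and Theorem 6 with $M=1$. The choice $f\equiv1$ gives $\kappa_\dagger=\kappa$ for every $B$. □

**Corollary 15.** Take $B=1$ and $r_\dagger=0$. Elements of $K$ correspond to vectors $v$ with $|v|\le1$, and have $L^2$ norm $|v|/\sqrt d$. Let $g(\theta)$ correspond to $v_x=\tanh(\theta_x)/\sqrt d$. Since $\mathbb E\tanh^2(\Theta_1)\ge1/6$, for large $d$ this is a flat family with

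$$\eta=d^{-1/2},\qquad\ell=d^{-1},\qquad D=d^{-1/2}.$$

Condition (7) permits $R=\sqrt d/72$. Lemmas 11 and 13 then give $N^{\rm bin}_{\rm obj}(\varepsilon)\gtrsim R^2/\eta^2\asymp d^2$.

For the upper bound, clip the empirical win rate at each prompt to $[\sigma(-2),\sigma(2)]$ and apply $\sigma^{-1}$, using zero at unseen prompts. The expected squared $L^2$ error is $O(d/N)$. So $N=O(d^2)$ suffices, by Markov's inequality and the argument of Section 4.

A task-aware learner estimates $\langle u,\Delta_{r^\star}\rangle$, where $\|u\|_\infty\le1$, by $\frac4n\sum_iu(z_i)(y_i-\frac12)$. Since $|4\sigma(t)-2-t|\le t^2$, the bias is at most $\|\Delta_{r^\star}\|^2\le4/d$, which is $o(\varepsilon)$. The variance is at most $4/n$, so $n=O(d)$ suffices. □

**Corollary 16.** By Lemma 7, $Cn^{1+p/2}$ comparisons give $\hat r\in\mathcal R$ with $\|\Delta_{\hat r}-\Delta_{r^\star}\|\le n^{-1/2}$, with probability at least $0.95$. Fix such an $\hat r$, and put $r=(\hat r-r^\star)/2$. Both $r$ and $-r$ belong to $\mathcal R$. By (2), their $n$-sample laws have KL divergence at most $1/8$, and hence total variation at most $1/4$.

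Suppose some learner attains regret $\varepsilon$ on $\Pi$ with $n$ comparisons. With positive probability, its output is then $\varepsilon$-optimal for both $r$ and $-r$. So $J_r$ varies by at most $2\varepsilon$ on $\Pi$, and $J_{\hat r}-J_{r^\star}$ varies by at most $4\varepsilon$. Thus $J_{\hat r}$ solves $\Pi$ to accuracy $4\varepsilon$.

Conversely, by (4), for large $n$ every $(\varepsilon_n/2)$-binary task can be learned to regret $\varepsilon_n=C/\sqrt n$ with $n$ comparisons. An $n$-competitive objective must solve these tasks to accuracy $A\varepsilon_n$. Repeat the proof of the lower bound in (3) with $\varepsilon=A\varepsilon_n$ and $\alpha=\varepsilon/(2A)$. Only the constant changes. □

**Corollary 17.** For the upper bound, apply Lemma 7 with $\delta=\varepsilon/(4\rho)$, at cost $O((\rho/\varepsilon)^{2+p})=O(\varepsilon^{-2})$. By (1), $J_{\hat r}-J_{r^\star}$ varies by at most $\varepsilon/4$ on the ball. An $(\varepsilon/4)$-maximiser of $J_{\hat r}$ on the ball is therefore $(\varepsilon/2)$-optimal there. Compare it with the remaining policy by Lemma 8, using fresh data.

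For the lower bound, take $r_\dagger=0$ and the family of Lemma 10. Let the task consist of $\pi^\Theta$ and the ball around $w'=g(\Theta')/\eta$. Since $\|\Delta_{r_\Theta}\|\le\eta$, no policy in the ball improves on $\pi^{\Theta'}$ by more than $\rho\eta/2\le\varepsilon$. On the event of Lemma 11, the objective must therefore rank $\pi^\Theta$ above the whole ball.

The ball contains every $\pi^\vartheta$ with $|\vartheta-\Theta'|\le R:=\rho\eta/\ell$. Here $R\asymp\rho\varepsilon^{-p/2}$, which tends to infinity as $\varepsilon\to0$. Lemma 13 gives

$$N\gtrsim R^2/\eta^2\asymp\rho^2\varepsilon^{-2-p}=\varepsilon^{-2-p^2/(2+p)}.\qquad\square$$
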